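# Sharp limits to the variational accuracy of tighter lower bounds for logistic log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) for logistic regression commonly replaces the log-likelihood with a tangent lower bound. The piece-wise quadratic (PQ) bound of Anceschi et al. (2024) lies everywhere above the quadratic (PG) bound of Jaakkola and Jordan (2000), and this dominance has been taken to guarantee a better posterior approximation. This article determines what it does guarantee. We construct models in which the PG approximation is asymptotically exact, while the total variation error of PQ tends to one. We also find, up to constants, the largest Kullback–Leibler error of PQ over all models with $p$ coefficients in which the error of PG is at most $\varepsilon$. For $1/p\lesssim\varepsilon\le p$, it jumps from $p^{1/4}\varepsilon^{3/4}$ to $\sqrt{p\varepsilon}/\log(ep/\varepsilon)$ at the sharp threshold $\varepsilon=\frac32\log\log p$. The upper bounds hold for every sample size, design, response vector and Gaussian prior.

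**Keywords:** Logit link; Piece-wise quadratic bounds; Tangent minorizer; Variational Bayes; Worst-case accuracy

## 1 Introduction

When the evidence lower bound (ELBO) of a Bayesian model has no closed form, it is common to maximize a tractable minorizer of it instead. Competing minorizers are then ranked by tightness. A tighter one certainly gives a better bound on the marginal likelihood. The output of interest, however, is the maximizer, whose location depends on how the gap between the two objectives varies over the variational family.

We study this issue for logistic regression. Here the quadratic bound of Böhning and Lindsay (1988) (BL) is dominated by the PG bound, which is the sharpest quadratic one (De Leeuw and Lange, 2009). Anceschi et al. (2024) improve on PG by adding an absolute-value term. They prove that the three resulting ELBOs are ordered, observe the same ordering of posterior accuracy in an application, and state in their Section 5.2 that the first ordering guarantees the second. Challis and Barber (2013) and Komodromos et al. (2024) study other objectives tighter than PG. Existing accuracy results concern single methods, such as the frequentist risk of PG (Ghosh et al., 2022) or the error of exact Gaussian VB (Katsevich and Rigollet, 2024). The insight that a tighter bound can be more biased, because its gap is less uniform, is due to Turner and Sahani (2011) in the setting of variational EM. Rainforth et al. (2018) describe a different drawback, caused by gradient noise. We know of no theorem comparing the posterior errors of two logistic minorizers.

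We give such a comparison and show that it cannot be improved. Section 3 bounds the error of PQ in terms of the error of PG and the dimension alone. Section 4 constructs two families of models that attain these bounds. Section 5 combines them into the exact worst-case order, and shows that PQ is guaranteed to inherit asymptotic exactness from PG precisely when the PG error is $o(p^{-1/3})$. All proofs are in the Supplementary Material.

## 2 Variational Bayes under tangent lower bounds

A *model* consists of responses $y_i\in\{0,1\}$, nonzero predictors $x_i\in\mathbb R^p$ for $i=1,\dots,n$, and a nondegenerate prior $N(\mu_0,\Omega_0)$. Up to a constant, its log-likelihood is
$$\sum_i\big[(y_i-1/2)x_i^\top\beta-f(x_i^\top\beta)\big],\qquad f(r)=\log\cosh(r/2).$$
The BL and PG bounds with tangency point $t$ replace $f(r)$ by the majorizers
$$f(t)+f'(t)(r-t)+(r-t)^2/8,\qquad f(t)+w(t)(r^2-t^2)/2,$$
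where $w(t)=f'(t)/t$ is decreasing in $|t|$. The PQ bound uses the function $ar^2+b|r|$ that is tangent to $f$ at $t$.

For $r\sim N(m,s^2)$, set
$$\zeta=(m^2+s^2)^{1/2},\qquad \kappa=\mathbb E|r|/\zeta,\qquad \xi=\zeta/\kappa .$$
A majorizer $g$ of the three types has expectation $g(m)+s^2/8$, $g(\zeta)$ and $\kappa^2g(\xi)$, respectively. The optimal tangency points are therefore $m$, $\zeta$ and $\xi$, and they leave the gaps
$$\Gamma_{\rm BL}=f(m)+s^2/8-\mathbb Ef(r),\qquad \Gamma_{\rm PG}=f(\zeta)-\mathbb Ef(r),\qquad \Gamma_{\rm PQ}=\kappa^2f(\xi)-\mathbb Ef(r).$$
The ordering in Anceschi et al. (2024), together with Jensen's inequality, gives $0\le\Gamma_{\rm PQ}\le\Gamma_{\rm PG}\le\Gamma_{\rm BL}\le s^2/8$.

Let $\Pi$ be the posterior. For a Gaussian $q$, write $\mathcal K(q)={\rm KL}(q\,\|\,\Pi)$, and let $m_i,s_i,\zeta_i,\kappa_i,\xi_i$ refer to the law of $r_i=x_i^\top\beta$ under $q$. Maximizing the ELBO of the bound $\star\in\{{\rm BL},{\rm PG},{\rm PQ}\}$ over $q$ and the tangency points amounts to minimizing
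$$J_\star(q)=\mathcal K(q)+G_\star(q),\qquad G_\star(q)=\sum_i\Gamma_\star(m_i,s_i).$$
Minimizers exist because $\mathcal K$ has compact sublevel sets. We let $q_\star$ be any of them, and call $K_\star=\mathcal K(q_\star)$ its error.

Throughout, $c$ and $C$ are positive universal constants whose values may change. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 3 Accuracy guarantees implied by tightness

Tightening a bound can increase the error by at most the gap of the original bound. Our first result shows that the gap of PG is controlled by its own error.

**Proposition 1.** *In every model, $G_{\rm PG}(q_{\rm PG})\le15\sqrt{pK_{\rm PG}}$. Hence, if $q'$ minimizes any objective $J$ with $\mathcal K\le J\le J_{\rm PG}$, then*
$$\mathcal K(q')\le K_{\rm PG}+15\sqrt{pK_{\rm PG}}.$$

This covers every minorizer that dominates PG. For PQ one can say more, because its gap decays faster than that of PG at large linear predictors, and varies slowly.

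**Proposition 2.** *Suppose $K_{\rm PG}\le\varepsilon\le p$. Let $q'$ be any Gaussian with $J_{\rm PQ}(q')\le J_{\rm PQ}(q_{\rm PG})$, for instance $q_{\rm PQ}$.*

*(i) It always holds that $\mathcal K(q')\lesssim\sqrt{p\varepsilon}/\log(ep/\varepsilon)$.*

*(ii) If $\varepsilon\le(3/2-\eta)\log\log p$ for some $\eta>0$, and $p$ is large enough in terms of $\eta$, then $\mathcal K(q')\lesssim p^{1/4}\varepsilon^{3/4}$.*

## 4 Two models in which the PQ bound loses accuracy

Both models have unit-specific effects $u_i$ and one shared coefficient $\theta$. Each gap acts as a small penalty that pushes $\theta$ in some direction. We use two groups of units whose pushes cancel under PG but not under PQ.

### *4.1 Weak signals*

Near the origin, $\Gamma_\star$ behaves like $\gamma_\star/192$ (Lemma A.2), where
$$\gamma_{\rm BL}=6m^2s^2+3s^4,\qquad\gamma_{\rm PG}=4m^2s^2+2s^4,\qquad\gamma_{\rm PQ}=\mathbb Er^4-\zeta^6/(\mathbb E|r|)^2. \tag{1}$$
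The first two have slopes linear in $m$. The third does not. Indeed, $\gamma_{\rm PQ}(m,1)-3m^2$ equals $3-\pi/2$ at $m=0$ and tends to $0$ as $m\to\infty$, so it is not of the form $a+bm^2$. Fix once and for all $0<t<t'$ at which $\partial_m\gamma_{\rm PQ}(m,1)/m$ takes different values.

Let $n$ be even. Set $(t_i,a_i)=(t,1)$ for half of the units and $(t_i,a_i)=(t',-t/t')$ for the others. Then
$$n^{-1}\sum_ia_i\,\partial_m\gamma_\star(t_i,1)\ \text{ is zero for BL and PG, and a nonzero constant for PQ.}\tag{2}$$

Given $k>0$, let $\sigma=(k/n)^{1/8}$, $\beta=(\theta,u_1,\dots,u_n)$ and
$$r_i=a_i\theta/\sqrt n+\sigma u_i,$$
with design matrix $X$ and arbitrary responses. Put $q^\circ=N(\mu^\circ,I)$ with $\mu^\circ=(0,t_1,\dots,t_n)$, and take the prior
$$\Omega_0^{-1}=I-X^\top X/4,\qquad \mu_0=\mu^\circ-\Omega_0\sum_i\big[y_i-1/2-\mathbb E_{q^\circ}f'(r_i)\big]x_i .$$

**Proposition 3.** *If $1/n\le k\le cn$, this model satisfies*
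$$K_{\rm BL}\lesssim k,\qquad K_{\rm PG}\lesssim k,\qquad K_{\rm PQ}\gtrsim n^{1/4}k^{3/4}.$$
*If moreover $k\to0$ and $nk^3\to\infty$, the total variation distance between the laws of $\theta$ under $q_{\rm PQ}$ and $\Pi$ tends to one.*

### *4.2 Strong signals*

For large $m$ and small $s$, the gaps behave like $\Gamma_{\rm PG}\approx s^2/(4m)$ and $\Gamma_{\rm PQ}\approx s^2\log2/m^2$. Doubling a predictor doubles the first and leaves the second unchanged. The next model exploits this difference.

Let $N$ be a multiple of 3 and $k\ge1$. Define
$$L=\log(N/k),\qquad g=\sqrt{Nk}/L,\qquad\sigma^2=g/N,\qquad\alpha=10/g .$$
Set $(\ell_i,a_i)=(L,1)$ for $2N/3$ units and $(\ell_i,a_i)=(2L,-1)$ for the other $N/3$. All these units have response 1 and linear predictor
$$r_i=\ell_i(1+a_i\alpha\theta+\sigma u_i).$$
Two further observations have linear predictor $\theta$ and responses 0 and 1. A priori, $\theta\sim N(0,\alpha^{-2})$ and $u_i\sim N(0,1)$ are independent. In the coefficients $\theta$ and $u_i+1/\sigma$, this is a model in the sense of Section 2.

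**Proposition 4.** *If $1\le k\le cN$, this model satisfies*
$$K_{\rm PG}\le\tfrac32\log L+C\big(k+\sqrt{k\log L}\big),\qquad K_{\rm PQ}\gtrsim\sqrt{Nk}/L .$$

Here the PQ penalty is steep enough to overcome the exponential tail of the posterior of $\theta$. The term $\frac32\log L$ is the price PG pays for understating the variance of $\theta$.

## 5 Worst-case accuracy of the PQ bound

Let $M(p,\varepsilon)$ be the supremum of $K_{\rm PQ}$ over all models with at most $p$ coefficients and $K_{\rm PG}\le\varepsilon$. If tightness guaranteed accuracy, we would have $M(p,\varepsilon)\le\varepsilon$.

**Theorem 5.** *Fix $\eta\in(0,1)$. For all large $p$, with implied constants depending only on $\eta$,*
$$M(p,\varepsilon)\asymp\begin{cases}p^{1/4}\varepsilon^{3/4}, & C/p\le\varepsilon\le(\frac32-\eta)\log\log p,\\[6pt] \dfrac{\sqrt{p\varepsilon}}{\log(ep/\varepsilon)}, & (\frac32+\eta)\log\log p\le\varepsilon\le p.\end{cases}$$

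**Corollary 6.** *Let $p\to\infty$ and $\varepsilon_p\to0$. If $p^{1/3}\varepsilon_p\to0$, then $K_{\rm PG}\le\varepsilon_p$ implies $K_{\rm PQ}\to0$. If $p^{1/3}\varepsilon_p\to\infty$, there are models with at most $p$ coefficients such that*
$$K_{\rm BL}\le\varepsilon_p,\qquad K_{\rm PG}\le\varepsilon_p,\qquad {\rm TV}(q_{\rm PQ},\Pi)\to1.$$

Both results remain true if only zero-mean priors are allowed, as in Anceschi et al. (2024).

In the models of Corollary 6, the exact Gaussian ELBO also has error at most $\varepsilon_p$. Among four increasingly tight objectives, therefore, only the third fails. These are worst-case results with unoptimized constants. They are compatible with the empirical gains reported for PQ, but show that such gains must depend on features of the data.

---

# Supplementary Material

## A Technical lemmas and proofs

Let $Z\sim N(0,1)$ have density $\phi$ and distribution function $\Phi$. Put $\psi(r)=\log(1+e^{-r})$, so that $f(r)=r/2-\log2+\psi(r)$. We use the bounds $e^{-|r|}/4\le f''(r)\le1/4$ and $1/4-f''(r)\le r^2/16$.

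### *A.1 Technical lemmas*

**Lemma A.1.** *For $r\sim N(m,s^2)$, let $\lambda=w(\zeta)-\mathbb Ef''(r)$. Then:*

*(a) $\Pr(|r|\le u\zeta)\le0.8u$ for $u\in[0,1]$, and $0.6\le\kappa\le1$;*

*(b) $\lambda\gtrsim\min(\zeta^2,\zeta^{-1})$;*

*(c) $\Gamma_{\rm PG}\le5s^2\lambda$.*

*Proof.* (a) We may take $s=1$ and $m\ge0$. The derivative of the probability in $m$ is
$$\phi(u\zeta+m)(1+um/\zeta)-\phi(u\zeta-m)(1-um/\zeta).$$
It is nonpositive exactly when ${\rm artanh}(um/\zeta)\le u\zeta m$. This holds because, by convexity,
$${\rm artanh}(um/\zeta)\le u\,{\rm artanh}(m/\zeta)=u\,{\rm arsinh}(m)\le um .$$
Hence the probability is at most $\Pr(|Z|\le u)\le0.8u$. It follows that $\kappa\ge\int_0^1(1-0.8u)\,du=0.6$.

(b) Let $\rho=-f'''$, which is positive on $(0,\infty)$ with $\rho(t)\sim t/8$ at zero. Comparing second derivatives gives
$$f(r)=\tfrac12\int_0^\infty\big[r^2-(|r|-t)_+^2\big]\rho(t)\,dt .$$
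Thus $\lambda=\int\lambda_t\rho(t)\,dt$, where $\lambda_t=\min(1,t/\zeta)-\Pr(|r|\le t)$. For $t>\zeta$ we have $\lambda_t=\Pr(|r|>t)$. For $t\le\zeta$, part (a) gives $\lambda_t\ge t/(5\zeta)$. So $\lambda\ge(5\zeta)^{-1}\int_0^\zeta t\rho(t)\,dt$, which proves (b).

(c) Similarly, $\Gamma_{\rm PG}=\int\Gamma_t\rho(t)\,dt$, where $2\Gamma_t=\mathbb E(|r|-t)_+^2-(\zeta-t)_+^2$. For $t\le\zeta$, removing the positive parts gives
$$\Gamma_t\le t(\zeta-\mathbb E|r|)\le t(\zeta-|m|)\le ts^2/\zeta\le5s^2\lambda_t .$$
For $a\ge0$, the law of $Z-a$ given $Z>a$ has density proportional to $e^{-ax}\phi(x)$ on $x>0$, so its second moment is at most 1. For $t>\zeta$, applying this to both tails of $r$ gives $2\Gamma_t\le s^2\lambda_t$. ∎

**Lemma A.2.** *Extend the gaps to even functions of $s$.*

*(a) The function $192\sigma^{-4}\Gamma_\star(\sigma m,\sigma s)$ extends smoothly to $(\sigma,m,s)\in\mathbb R\times(\mathbb R^2\setminus\{0\})$. It is even in $\sigma$, and at $\sigma=0$ it equals $\gamma_\star$ in (1).*

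*(b) Let $\tau(\zeta)=\min(\zeta^2,\zeta^{-2})$, and let $\delta$ be the Euclidean distance between $(m,s)$ and $(m',s')$. Then*
$$\Gamma_{\rm PQ}(m,s)-\Gamma_{\rm PQ}(m',s')\le C\tau(\zeta)\big[(s^2-s'^2)_++s^2\min(\delta/\zeta,1)\big].$$

*Proof.* The functions $\mathbb E|m+sZ|$ and $\varphi(m,s)=|s|^{-1}\phi(m/s)$ are smooth on $\mathbb R^2\setminus\{0\}$. Indeed, near $s=0$ they differ from $|m|$ and $0$ by terms that vanish to infinite order. So $\xi$, $\kappa$ and $\varphi$ are smooth there, and homogeneous of degrees $1$, $0$ and $-1$.

(a) By Taylor's formula, $f(r)=r^2/8-r^4U(r)/192$, where $U$ is even and smooth with bounded derivatives, and $U(0)=1$. The quadratic part cancels in every gap. The function in (a) is therefore $\mathbb E[r^4U(\sigma r)]$ minus $m^4U(\sigma m)$, $\zeta^4U(\sigma\zeta)$ or $\kappa^2\xi^4U(\sigma\xi)$, for BL, PG and PQ respectively.

(b) Write $\Gamma=\Gamma_{\rm PQ}$. We first show that
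$$\|\nabla^j\Gamma\|\lesssim\zeta^{-j}\min(\zeta^4,1),\qquad j=0,1,2,3.\tag{A.1}$$
For $\zeta\le1$, this follows from (a) and compactness, taking $\sigma=\zeta$ and $(m,s)$ on the unit circle.

For $\zeta\ge1$, use
$$\Gamma=(1-\kappa^2)\log2+\kappa^2\psi(\xi)-\mathbb E\psi(|r|).$$
The first term obeys (A.1) by homogeneity. The second has exponentially small derivatives, since $\xi\ge\zeta$.

For the third term, fix the point and use a smooth cutoff at scale $\zeta$ to write $\psi(|x|)=\psi_1(x)+\psi_2(x)$. Here $\psi_1$ is supported in $|x|\le\zeta/2$ and $\psi_2$ in $|x|\ge\zeta/4$. The $j$th derivatives of $\mathbb E\psi_1(r)=\int\psi_1(x)\varphi(m-x,s)\,dx$ are $O(\zeta^{-1-j})$, because $\|(m-x,s)\|\ge\zeta/2$ and $\int\psi_1\lesssim1$. Those of $\psi_2$, and hence of $\mathbb E\psi_2(m+sZ)$, are $O(e^{-\zeta/4})$. This proves (A.1).

Next, $\Psi=\Gamma/s^2$ satisfies $0\le\Psi\lesssim\tau(\zeta)$ and $\|\nabla\Psi\|\lesssim\tau(\zeta)/\zeta$. For $|s|\ge|m|$ this is immediate from (A.1). For $|s|<|m|$, note that $\Gamma(m,0)=\partial_s\Gamma(m,0)=0$, and apply (A.1) to
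$$\Psi(m,s)=\int_0^1(1-u)\,(\partial_s^2\Gamma)(m,us)\,du .$$

If $\delta\ge\zeta/2$, the claim follows from $\Gamma(m',s')\ge0$. Otherwise, the segment between the two points stays at distance of order $\zeta$ from the origin. The claim then follows by writing its left side as
$$s^2\big[\Psi(m,s)-\Psi(m',s')\big]+(s^2-s'^2)\Psi(m',s').\qquad∎$$

**Lemma A.3.** *Change coordinates linearly so that $q_{\rm PG}=N(\mu,I)$. Let $\lambda_i=\lambda(m_i,s_i)$ and $B=\sum_i\lambda_ix_ix_i^\top$. Then $\|B\|_F^2\le8K_{\rm PG}$.*

*Proof.* Put $w_i=w(\zeta_i)$. Stationarity of $J_{\rm PG}$ in the covariance gives $I=\Omega_0^{-1}+\sum_iw_ix_ix_i^\top$.

Let $e_i(v)=\mathbb Ef(m_i+\sqrt vZ)$, so that $e_i'(s_i^2)=(w_i-\lambda_i)/2$. For $v\ge s_i^2$, Gaussian integration by parts gives
$$e_i''(v)=\frac{\mathbb E[(Z^2-1)f''(m_i+\sqrt vZ)]}{4v}\le\frac{\mathbb Ef''(m_i+\sqrt{2v}Z)}{2v}\le\frac{w_i}{2s_i^2}.$$
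The first inequality uses $(z^2-1)e^{-z^2/4}\le\sqrt2$. The second uses $\lambda\ge0$ and the monotonicity of $w$.

For $T\succeq0$, we have $-\log\det(I+T)\le-{\rm tr}\,T+\|T\|_F^2/2$. Since $s_i=\|x_i\|$, we also have
$$\sum_iw_i(x_i^\top Tx_i)^2/s_i^2\le\sum_iw_i\|Tx_i\|^2\le\|T\|_F^2 .$$
Therefore
$$\begin{aligned}\mathcal K(N(\mu,I+T))-K_{\rm PG}&=\tfrac12{\rm tr}(\Omega_0^{-1}T)-\tfrac12\log\det(I+T)+\sum_i\big[e_i(s_i^2+x_i^\top Tx_i)-e_i(s_i^2)\big]\\&\le-\tfrac12{\rm tr}(BT)+\tfrac12\|T\|_F^2 .\end{aligned}$$
Take $T=B/2$ and use $\mathcal K\ge0$. ∎

**Lemma A.4.** *Let $h$ be a log-concave density on $\mathbb R$ with maximum $h_0$ at $x_0$. Let $Y$ be Gaussian with variance $b^2$ and KL divergence at most $K$ from $h$. Put $R^2=\mathbb E(Y-x_0)^2$. Then $bh_0\gtrsim e^{-K}$ and $Rh_0\lesssim1+K$.*

*Proof.* We have $K\ge-\log b-\mathbb E\log h(Y)-C$, which gives the first claim.

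If $h(x)=h_0e^{-a}$, log-concavity gives $1\ge h_0|x-x_0|(1-e^{-a})/a$. Hence $a\ge h_0|x-x_0|-1$. By Lemma A.1(a) and $b\le R$, it follows that $K\ge0.6Rh_0-\log(Rh_0)-C$. This gives the second claim. ∎

For the next lemma, let $q=N(\mu,I)$ and $q'=N(\mu',S^2)$, with $S$ symmetric positive definite. Let $\delta_i$ be the distance between $(m_i,s_i)$ and $(m_i',s_i')$, and put $D^2=\|\mu'-\mu\|^2+\|S-I\|_F^2$. Then
$$\delta_i^2\le[x_i^\top(\mu'-\mu)]^2+\|(S-I)x_i\|^2.\tag{A.2}$$
With $V=-\log\Pi$ and $z\sim N(0,I)$,
$$\mathcal K(q')=\mathbb EV(\mu'+Sz)-\log\det S+\text{const}.\tag{A.3}$$
This is convex in $(\mu',S)$, as in Challis and Barber (2013).

**Lemma A.5.** *Let $K=\mathcal K(q)$, $\bar K=K+\mathcal K(q')$ and $L\ge1$. Then*
$$\sum_{\zeta_i\le L}\min(\delta_i^2,1)\lesssim e^{2L}\bar K,\qquad\|(I-S^2)_+\|_F^2\lesssim\bar K,\qquad D\lesssim e^K(1+K)^{3/2}(1+\bar K).$$

*Proof.* Let $\chi_j$ be the eigenvalues of $S$, and put $\Delta(a,b)=[f(a)+f(b)]/2-f((a+b)/2)$. Couple $r_i=x_i^\top(\mu+z)$ with $r_i'=x_i^\top(\mu'+Sz)$. Since (A.3) is nonnegative at the midpoint of $(\mu,I)$ and $(\mu',S)$,
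$$\frac{\bar K}2\ge\sum_i\mathbb E\Delta(r_i,r_i')+\sum_j\log\frac{1+\chi_j}{2\sqrt{\chi_j}} .$$
All terms on the right are nonnegative.

As $\Delta(a,b)$ increases when $b$ moves away from $a$, we have $\Delta(a,b)\gtrsim e^{-|a|}\min\{(a-b)^2,1\}$. Suppose $\zeta_i\le L$. Then $\Pr(|r_i|>2L)\le1/4$, while (A.2) and Lemma A.1(a) give $\Pr(|r_i-r_i'|<\delta_i/2)\le0.4$. Hence $\mathbb E\Delta(r_i,r_i')\gtrsim e^{-2L}\min(\delta_i^2,1)$, which proves the first claim.

The second sum gives $\sum_j\min\{(\chi_j-1)^2,1\}\lesssim\bar K$. This proves the second claim, and also
$$\|S-I\|_F^2\lesssim(1+\|S\|_{\rm op}^2)\bar K.$$

For a unit vector $u$, the posterior density of $u^\top\beta$ is log-concave (Prékopa, 1973). Marginalization does not increase KL divergence. Applying Lemma A.4 to $q$ therefore shows that the maximum of this density is at least $ce^{-K}$. Applying its second claim to both $q$ and $q'$ then gives
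$$|u^\top(\mu'-\mu)|+\|Su\|\lesssim e^K(1+\bar K).$$
Together with the previous display, this yields $D\lesssim e^K(1+\bar K)^{3/2}$.

Finally, apply this last bound to the Gaussian lying a fraction $1/(1+\bar K)$ of the way from $(\mu,I)$ to $(\mu',S)$. By convexity, its error is at most $K+1$. This proves the third claim. ∎

### *A.2 Proofs*

*Proof of Proposition 1.* By Lemmas A.1(c) and A.3,
$$G_{\rm PG}(q_{\rm PG})\le5\,{\rm tr}B\le5\sqrt p\,\|B\|_F\le15\sqrt{pK_{\rm PG}} .$$
The second claim follows from $\mathcal K(q')\le J(q')\le J(q_{\rm PG})\le J_{\rm PG}(q_{\rm PG})$. ∎

*Proof of Proposition 2.* Use the notation of Lemmas A.3 and A.5 with $q=q_{\rm PG}$, and put $b_i=\lambda_is_i^2$. All terms of $\|B\|_F^2=\sum_{i,j}\lambda_i\lambda_j(x_i^\top x_j)^2$ are nonnegative. Together with the Cauchy–Schwarz inequality, this gives
$$\sum_ib_i^2\lesssim K,\qquad\sum_ib_i={\rm tr}B\lesssim\sqrt{pK},\qquad\sum_ib_i^{3/2}\lesssim p^{1/4}K^{3/4}.$$
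By the hypothesis on $q'$ and Lemma A.2(b),
$$\bar K\le2K+C\sum_i\tau(\zeta_i)(s_i^2-s_i'^2)_++C\sum_i\tau(\zeta_i)s_i^2\min(\delta_i/\zeta_i,1).$$

We bound these sums with Lemmas A.1(b) and A.5. The first is at most $C\,{\rm tr}[B(I-S^2)_+]\lesssim\sqrt{K\bar K}$. For any $L\ge1$, split the second into three parts.

- For $\zeta_i\le1$, the summand is at most $s_i^2\zeta_i\min(\delta_i,1)\lesssim b_i^{3/4}\min(\delta_i,1)$, because $s_i\le\zeta_i$. These terms total at most $C(p^{1/4}K^{3/4}\bar K)^{1/2}$.
- For $1<\zeta_i\le L$, the summand is at most $Cb_i\min(\delta_i,1)$. These terms total at most $Ce^L\sqrt{K\bar K}$.
- Denote by $T_L$ the sum of the terms with $\zeta_i>L$.

Absorbing the factors $\sqrt{\bar K}$ into the left side gives
$$\bar K\le C_0\big(p^{1/4}K^{3/4}+e^{2L}K+T_L\big).\tag{A.4}$$

(i) We have $T_L\le\sum_{\zeta_i>L}s_i^2/\zeta_i^2\lesssim\sum_ib_i/L\lesssim\sqrt{p\varepsilon}/L$. Take $L=1+\frac18\log(p/\varepsilon)$. The other two terms of (A.4) are then at most $Cp^{1/4}\varepsilon^{3/4}\lesssim\sqrt{p\varepsilon}/L$.

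(ii) For $\zeta_i>1$, we have $b_i\sqrt{\lambda_i}\gtrsim s_i^2\zeta_i^{-3/2}$. By (A.2), we also have $\sum_i\lambda_i\delta_i^2\le\|B\|_{\rm op}D^2\lesssim\sqrt KD^2$. Therefore
$$T_L\le\sum_{\zeta_i>L}\frac{s_i^2\delta_i}{\zeta_i^3}\lesssim L^{-3/2}\sum_ib_i\sqrt{\lambda_i}\,\delta_i\lesssim L^{-3/2}K^{3/4}D .$$
Take $L=C_1(1+K)^{3/2}e^{2K/3}$ with $C_1$ large. The bound on $D$ in Lemma A.5 gives
$$C_0T_L\le\tfrac12\Big(\frac K{1+K}\Big)^{3/4}(1+\bar K)\le\tfrac12\big(K^{3/4}+\bar K\big).$$
Hence $\bar K\lesssim p^{1/4}K^{3/4}+e^{2L}K$. If $K\le(3/2-\eta)\log\log p$, then $L=o(\log p)$. So $e^{2L}K^{1/4}\le p^{1/4}$ for large $p$, which completes the proof. ∎

*Proof of Proposition 3.* Here $n\sigma^8=k$ and $n\sigma^4\ge1$, and $\sigma$ is as small as we wish. Since $XX^\top=\sigma^2I+aa^\top/n$,
$$\|X\|_{\rm op}^2\le2,\qquad\|XX^\top\|_F^2\lesssim n\sigma^4,\qquad I/2\preceq\nabla^2V\preceq I .$$
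The prior mean was chosen so that $\mathbb E_{q^\circ}\nabla V=0$.

*Step 1: $q^\circ$ is accurate.* We use two standard inequalities (Bakry et al., 2014).

- Log-Sobolev: if $\nabla^2V\succeq I/2$, then ${\rm KL}(q\,\|\,\Pi)\le\mathbb E_q\|\nabla\log(q/\Pi)\|^2$.
- Gaussian Poincaré: ${\rm var}\,F(z)\le\mathbb E\|\nabla F(z)\|^2$.

Apply the second to each coordinate of the centered vector $\nabla\log(q^\circ/\Pi)$. With $\epsilon_i=1/4-f''(r_i)\in[0,r_i^2/16]$, this gives
$$\mathcal K(q^\circ)\le\mathbb E_{q^\circ}\|\nabla^2V-I\|_F^2=\sum_{i,j}\mathbb E_{q^\circ}(\epsilon_i\epsilon_j)(x_i^\top x_j)^2\lesssim\sigma^4\cdot n\sigma^4=k .$$
For $q=N(\mu,S^2)$, measure $D$ and $\delta_i$ from $q^\circ$. Strong convexity of (A.3), and its nonnegativity at the midpoint, give
$$D^2\le8\mathcal K(q)+8\mathcal K(q^\circ)\le8\mathcal K(q)+Ck.\tag{A.5}$$

*Step 2: linearizing the gaps.* Under $q^\circ$ we have $m_i^\circ=\sigma t_i$ and $s_i^\circ=\sigma(1+O(\sigma^2))$. By Lemma A.2(a), $\nabla^j\Gamma_\star=O(\sigma^{4-j})$ for $j\le2$ within distance $\sigma/2$ of this point. Moreover,
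$$\partial_m\Gamma_\star(m_i^\circ,s_i^\circ)=\sigma^3\partial_m\gamma_\star(t_i,1)/192+O(\sigma^5).$$
Define $F_\star=n^{-1/2}\sum_ia_i\,\partial_m\Gamma_\star(m_i^\circ,s_i^\circ)$. By (2),
$$|F_{\rm BL}|+|F_{\rm PG}|\lesssim\sqrt k,\qquad F_{\rm PQ}^2\asymp n\sigma^6=k/\sigma^2 .$$

The first-order Taylor remainder of $\Gamma_\star(m_i,s_i)$ is $O(\sigma^2\delta_i^2)$ when $\delta_i\le\sigma/2$. For larger $\delta_i$ it is still at least $-C\sigma^2\delta_i^2$, because $\Gamma_\star\ge0$. Also, $\sum_i\delta_i^2\le2D^2$ by (A.2).

The linear terms in the means total $F_\star\mathbb E_q\theta+O(\sqrt kD)$. For the standard deviations, use
$$0\le s_i-s_i^\circ-x_i^\top(S-I)x_i/s_i^\circ\le\|(S-I)x_i\|^2/(2s_i^\circ).$$
The numbers $c_i=\partial_s\Gamma_\star(m_i^\circ,s_i^\circ)/s_i^\circ$ are $O(\sigma^2)$, so
$$\Big\|\sum_ic_ix_ix_i^\top\Big\|_F\lesssim\sigma^2\|XX^\top\|_F\lesssim\sqrt k .$$
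The linear terms in the standard deviations thus total $O(\sqrt kD+\sigma^2D^2)$. Altogether, for every Gaussian $q$,
$$J_\star(q)-G_\star(q^\circ)\ge\mathcal K(q)+F_\star\mathbb E_q\theta-C\big(\sqrt kD+\sigma^2D^2\big).\tag{A.6}$$
By (A.5), for small $\sigma$ the subtracted term is at most $\mathcal K(q)/2+Ck$.

*Step 3: conclusion.* For BL and PG, the term $F_\star\mathbb E_q\theta$ can be absorbed into $C\sqrt kD$. Then $J_\star(q_\star)\le J_\star(q^\circ)$ gives $K_\star\lesssim k$.

For PQ, write $F=F_{\rm PQ}$, and let $q^1$ be $q^\circ$ with the mean of $\theta$ moved to $-F$. Then $\mathcal K(q^1)\le\mathcal K(q^\circ)+F^2/2$. Each $m_i$ moves by $O(\sigma^3)$, so the two-sided Taylor bound applies and gives
$$J_{\rm PQ}(q^1)-G_{\rm PQ}(q^\circ)\le-F^2/2+Ck .$$
Compare this with (A.6) at $q_{\rm PQ}$. Since $k\asymp\sigma^2F^2$, we obtain $|\mathbb E_{q_{\rm PQ}}\theta|\ge|F|/3$. Now (A.5) yields
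$$K_{\rm PQ}\ge F^2/72-Ck\gtrsim n\sigma^6=n^{1/4}k^{3/4}.$$

If $k\to0$ and $nk^3\to\infty$, then $|F|\to\infty$. By Lemma A.1(a), the event $\{|\theta|\le|F|^{1/2}\}$ has probability tending to zero under $q_{\rm PQ}$. Its probability tends to one under $q^\circ$, and hence under $\Pi$ by Step 1 and Pinsker's inequality. ∎

*Proof of Proposition 4.* All $o(\cdot)$ terms refer to $N/k\to\infty$, uniformly in $k\ge1$. Sums run over the $N$ units. The parameters satisfy
$$Ne^{-L}=k,\quad L\sigma^2\sqrt N=\sqrt k,\quad N\alpha^2L^{-2}=100/k,\quad L\sigma=o(1),\quad L(k+\log L)=o(g).$$

*Step 1: rewriting the objectives.* The two extra observations have joint likelihood $f''(\theta)$, which is the logistic density. Let $P_0$ be the product of this density and $N(0,I_N)$. Then
$$\Pi=e^{-W}P_0/Z_0,\qquad W=\alpha^2\theta^2/2+\sum_i\psi(r_i),\qquad Z_0\le1 .$$
Put $H(q)={\rm KL}(q\,\|\,P_0)+\alpha^2\mathbb E_q\theta^2/2$. Let $\Gamma_\star^\theta\in[0,{\rm var}_q(\theta)/8]$ be the gap of each extra observation. Substituting the definitions gives
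$$\begin{aligned}\mathcal K-\log Z_0&=H+\sum_i\mathbb E\psi(r_i),\\ J_{\rm PG}-\log Z_0&=H+2\Gamma^\theta_{\rm PG}+\sum_i\big[(\zeta_i-m_i)/2+\psi(\zeta_i)\big],\\ J_{\rm PQ}-\log Z_0&=H+2\Gamma^\theta_{\rm PQ}+\sum_i\big[(1-\kappa_i^2)\log2+\mathbb E(-r_i)_++\kappa_i^2\psi(\xi_i)\big].\end{aligned}$$
Every term on the right is nonnegative.

Let $d_i^2={\rm var}_q(u_i\mid\theta)$, so that $s_i\ge\ell_i\sigma d_i$. Put $h_i=\mathbb Eu_i^2-1-2\log d_i$. Then
$$h_i\ge(\mathbb Eu_i^2-d_i^2)+(d_i-1)^2\ge(\mathbb Eu_i)^2+(d_i-1)^2 .$$
The chain rule for KL divergence, Hadamard's inequality and Lemma A.4 give
$$\sum_ih_i\le2H,\qquad(\mathbb E\theta^2)^{1/2}\lesssim1+H.\tag{A.7}$$

For $t\in\{0,0.1\}$, let $q^t=N(t/\alpha,L^{-3})\otimes N(0,I_N)$. Since $-\log f''(\theta)\le|\theta|+\log4$,
$$H(q^t)\le\tfrac32\log L+t/\alpha+C .$$
Under $q^t$ we have $m_i\ge L$ and $s_i=o(1)$. So each of $\mathbb E\psi(r_i)$, $\mathbb E(-r_i)_+$, $\psi(\zeta_i)$ and $\psi(\xi_i)$ is at most $2e^{-L}$. In particular, $\mathcal K(q^0)\ge0$ implies $-\log Z_0\lesssim k+\log L=o(g)$.

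*Step 2: PG is accurate.* Let $T=(\sqrt{1+\sigma^2}-1)\sum_i\ell_i/2$. Under $q^0$,
$$\zeta_i-m_i\le\ell_i\big(\sqrt{1+\sigma^2}-1+\alpha^2L^{-3}\big).$$
Therefore $J_{\rm PG}(q^0)-\log Z_0\le T+\frac32\log L+Ck$.

For an arbitrary $q$, use $\zeta_i\ge(m_i+\sigma s_i)/\sqrt{1+\sigma^2}$ and $s_i\ge\ell_i\sigma d_i$. The terms in $\mathbb E\theta$ cancel because $\sum_i\ell_ia_i=0$. By (A.7),
$$\sum_i(\zeta_i-m_i)\ge2T-2L\sigma^2\sum_i\big(|\mathbb Eu_i|+|d_i-1|\big)\ge2T-4\sqrt{kH}.$$
At $q_{\rm PG}$ we thus have $H\le\frac32\log L+Ck+2\sqrt{kH}$. Solving this inequality gives
$$H(q_{\rm PG})\le\tfrac32\log L+C\big(k+\sqrt{k\log L}\big).\tag{A.8}$$

The function $J_{\rm PG}$ is strictly convex in $(\mu,S)$, because the prior term is strictly convex and each $f(\zeta_i)$ is convex. Its minimizer is therefore invariant under permutations within each group, so $h_i\le6H/N=o(1)$. With (A.7) and (A.8), this gives $\mathbb E(r_i-\ell_i)^2=o(1)$ for every $i$. Hence $\sum_i\mathbb E\psi(r_i)\le\sum_i\mathbb Ee^{-r_i}\le2k$. It follows that $K_{\rm PG}\le H(q_{\rm PG})+2k$, as required.

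*Step 3: PQ is not accurate.* Under $q^{0.1}$,
$$1-\kappa_i^2\le s_i^2/m_i^2=(\sigma^2+\alpha^2L^{-3})/(1+0.1a_i)^2 .$$
Since $\frac23(1.1)^{-2}+\frac13(0.9)^{-2}<0.963$,
$$J_{\rm PQ}(q^{0.1})-\log Z_0\le\big(0.963\log2+0.01+o(1)\big)g<0.98\,g\log2 .$$

Now let $q$ satisfy $H(q)\le c_1g$, for a small constant $c_1$. By (A.7), at most $2c_1N\sigma=o(N)$ indices have $h_i>\sigma$. For all other indices,
$$s_i\ge\ell_i\sigma(1-o(1)),\qquad\big[\mathbb E(r_i/\ell_i-1)^2\big]^{1/2}\le Cc_1+o(1).$$
Moreover,
$${\rm var}|r_i|\ge{\rm cov}(|r_i|,r_i)^2/s_i^2=s_i^2\big[2\Phi(m_i/s_i)-1\big]^2 .$$
If $c_1$ is small enough, these indices therefore have $1-\kappa_i^2={\rm var}|r_i|/\zeta_i^2\ge0.995\sigma^2$. Then $J_{\rm PQ}(q)-\log Z_0\ge0.99\,g\log2$, so $q$ is not a minimizer.

We conclude that $K_{\rm PQ}\ge H(q_{\rm PQ})+\log Z_0\ge c_1g-o(g)$. ∎

*Proof of Theorem 5 and Corollary 6.* The upper bounds are Proposition 2.

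For the first lower bound, and for the models in Corollary 6, apply Proposition 3 with $n=2\lfloor(p-1)/2\rfloor$ and $k=c\varepsilon$. For small $c$, both $K_{\rm BL}$ and $K_{\rm PG}$ are strictly below $\varepsilon$.

For the second lower bound, apply Proposition 4 with $N=3\lfloor(p-1)/3\rfloor$ and $k=c_\eta\varepsilon$. For large $p$ we have $k\ge1$ and $\log L\le\log\log p\le\varepsilon/(3/2+\eta)$. Hence, for small $c_\eta$,
$$K_{\rm PG}\le\varepsilon\Big[\frac3{3+2\eta}+C\big(c_\eta+\sqrt{c_\eta}\big)\Big]<\varepsilon .$$
The lower bound $\sqrt{Nk}/L$ on $K_{\rm PQ}$ has the stated order.

It remains to center the prior. If $\mu_0\ne0$, replace the prior by $N(0,\Omega_0)$, and add $R$ observations with response 1 and predictor $x=2\Omega_0^{-1}\mu_0/R$. The new posterior is proportional to $\Pi\,e^{-Rf(x^\top\beta)}$, where $0\le Rf(x^\top\beta)=O(\|\beta\|^2/R)$. The new gaps total at most $R\,{\rm var}_q(x^\top\beta)/8$.

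As $R\to\infty$, the posterior therefore converges in total variation, and $\mathcal K$ and $J_\star$ converge locally uniformly. Each new objective is at least the old one minus $o(1)$, uniformly in $q$. The new minimizers thus stay in a compact set and accumulate only at old minimizers. Taking $R$ large for each $p$ preserves all the conclusions, without changing the number of coefficients. ∎
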